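# Approximate $L_p$ Distances Between Subtables of a Changing Table

Claude

*Autonomous unpublished manuscript*

**Abstract**

Large tables are mined by comparing their regions, and they are often revised while this goes on. Cormode, Indyk, Koudas and Muthukrishnan showed how to preprocess a fixed table of $N$ cells in near-linear time so that, for $0<p\le 2$, the $L_p$ distance between any two subtables of equal shape can be estimated quickly within a factor $4+\epsilon$.

We give $(1+\epsilon)$-approximate methods that allow any cell to be overwritten at any time and that cover every finite $p$. For $p\le2$, an update takes $\operatorname{polylog}N$ time and a query takes $\epsilon^{-2}\operatorname{polylog}N$ time. For every fixed $p>2$, where data-independent sketches need polynomial size, an update takes $N^{o(1)}$ time and a query takes $\epsilon^{-2}N^{o(1)}$ time. These results assume polynomially bounded integer entries, unit-cost real arithmetic, and operations chosen independently of the algorithm's random choices. Each answer is correct with high probability.

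For a fixed table and fixed $0<p\le2$, we also reduce the factor $4+\epsilon$ to $1+\epsilon$ with no change in the asymptotic preprocessing time or sketch size.

## 1. Introduction

Measurements indexed by place and time, such as call volumes or router traffic, form very large tables. Clustering and similarity search on such a table compare one rectangular region with another many times, and the regions are too large to read for every comparison.

Cormode, Indyk, Koudas and Muthukrishnan [9] addressed this with sketches. Let $0<p\le2$ and $k=O(\epsilon^{-2}\log(1/\delta))$. Their main result (Theorem 6 of [9]) preprocesses a table of $N$ cells in time $O(kN\log^3N)$. It then assembles a sketch of any subtable in time $O(k)$, and two sketches give the $L_p$ distance within a factor $4+\epsilon$ with probability $1-\delta$. Besides the factor 4, this leaves two questions.

First, *can the table be allowed to change?* Readings arrive late and errors get corrected. One cell can lie in $\Theta(N)$ subtables of a single size, and all their sketches depend on it. Keeping sketches only for aligned blocks does not suffice, since a block that is aligned in one region usually faces an unaligned block in the other.

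Second, *can $p$ exceed 2?* Varying $p$ controls how much weight a few large discrepancies receive. Beyond 2, however, stable distributions do not exist, and data-independent sketches need polynomial size [1, 19].

We answer both questions together. Our contributions are the following.

1. For a fixed table and fixed $0<p\le2$, we obtain the factor $1+\epsilon$ with the same $O(kN\log^3N)$ preprocessing time and $O(k)$ query time as [9] (Theorem 3).

2. For $p\le2$ and for the Hamming distance, we support cell updates in $\operatorname{polylog}N$ time and $(1+\epsilon)$-approximate queries in $\epsilon^{-2}\operatorname{polylog}N$ time (Theorem 6).

3. Our main result (Theorem 12) is one dynamic structure for all finite $p$, in which $p$ and $\epsilon$ are supplied with the query. Its update time is $2^{O(\sqrt{\log N\log\log N})}$, and its preprocessing time and space are $N^{1+o(1)}$. For fixed $p$, its query time is $\epsilon^{-2}2^{O(\sqrt{\log N\log\log N})}$. Alternatively, for any fixed $\gamma>0$, it gives update time $O(N^\gamma)$ and query time $\epsilon^{-2}\operatorname{polylog}N$ in space $O(N^{1+\gamma})$.

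All times count real arithmetic at unit cost. The two dynamic results assume integer entries of magnitude $N^{O(1)}$ and a sequence of operations that does not depend on our random choices.

The main result rests on replacing a table by a very sparse one. We repeatedly subtract from each cell a prediction made from its surroundings. The prediction commutes with translation and barely responds to a single large discrepancy. So an isolated large difference between two regions survives the subtraction, whatever their relative position.

## 2. Related Work

Stable sketches are due to Indyk [12], and the product estimator that we apply to them is due to Li [17]. The factor 4 in [9] can be removed by cutting a query into $O(\log^2N)$ disjoint pieces of dyadic size, but this multiplies the query time accordingly. Theorem 3 avoids that loss.

The closest dynamic result that we know is by Clifford, Grønlund, Larsen and Starikovskaya [8]. They approximate the Hamming distance between a pattern of length $m$ and a queried window of a text of length at most $2m$. For constant $\epsilon$ their operations take polylogarithmic time if only one of the two strings changes. If both change, they take $\tilde O(\epsilon^{-2}\sqrt m)$ time, and the authors ask whether there are matching conditional lower bounds. Theorem 6, applied to a table with one row, replaces $\sqrt m$ by a polylogarithm for operation sequences fixed in advance. Exact Hamming queries are studied in [3, 7]. Offline text-to-pattern $L_p$ distances can be approximated in near-linear time for every fixed $p$ [20].

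For $p>2$, the oracle of Deng, Song, Weinstein and Zhang [11] stores explicit vectors of dimension $d$ and spends $\tilde O(d^{1-2/p})$ time per distance for constant $\epsilon$. Data-dependent methods that recenter and recurse have been used for near neighbor search and decompositions of explicit point sets [2, 16]. We know of no earlier structure with subpolynomial update and query times for arbitrarily placed regions when $p>2$. The lower bounds of [1, 19] do not apply to ours, which keeps the table and a dictionary built from it.

Several of our tools are borrowed. Estimating a moment from the heavy entries of subsamples comes from Indyk and Woodruff [14]. Checking candidates against stored data is used in [11], and dividing by multiplicities goes back to Karp and Luby [15]. Chan et al. [5] sample residues modulo random primes to handle all shifts at once, and the Hamming case of Theorem 6 is a short step from their technique. Section 4.2 adapts CountSketch [6] using Fourier phases, which also serve for shifts in [10, 21]. Lemma 7 uses the coordinate sampling of Indyk and Motwani [13]. Prediction from similar patches recalls non-local means [4], and our balance between the number of levels and the loss per level follows Ostrovsky and Rabani [18].

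## 3. Static Sketches: Definition and Computation

### 3.1. Preliminaries

The table $Z$ has $N=n_1n_2$ cells $u=(u_1,u_2)$, with $0\le u_i<n_i$. A *query* is a rectangle $R$ of cells and a shift $s\in\mathbb Z^2$ such that $R+s$ also lies in the table. We write
$$z(u)=Z(u)-Z(u+s),\qquad F=F_p=\sum_{u\in R}|z(u)|^p .$$
The $L_p$ distance between the two subtables is $F^{1/p}$. With the convention $0^0=0$, the quantity $F_0$ is their Hamming distance.

Throughout, $0<\epsilon\le1$. We state our results for $F$, since relative error $\epsilon\min(1,p)/2$ in $F$ gives relative error at most $\epsilon$ in $F^{1/p}$. Real arithmetic, rounding, elementary functions and random draws have unit cost. We write $t_+=\max(t,0)$.

For $0<p\le2$ there is a symmetric *$p$-stable* variable $X$ (see [12, 17]). For independent copies $X_i$, the sum $\sum_i a_iX_i$ is distributed as $\|a\|_pX$. Moreover $0<\mathbb E|X|^\alpha<\infty$ for $0<\alpha<p$.

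### 3.2. Sketch Definition

The loss in [9] arises because overlapping tiles count some cells more than once. We use weighted tiles, some of them placed at random, so that every cell is counted exactly once in expectation.

For a power of two $a$, define three profiles on $\{0,\dots,a-1\}$, each equal to zero elsewhere:
$$\psi_1(v)=(a-1-v)/a,\qquad \psi_2(v)=1,\qquad \psi_3(v)=v/a .$$
For a length $L$ with $a\le L<2a$, let $t_1=0$ and $t_3=L-a$, and let $t_2$ be uniform in $\{0,\dots,L-a\}$. Put $\lambda_1=\lambda_3=1$ and $\lambda_2=(L-a+1)/a\le1$.

**Lemma 1** *For every integer $0\le v<L$, we have $\sum_{i=1}^3\lambda_i\,\mathbb E\,\psi_i(v-t_i)=1$.*

**Proof:** Exactly $a$ integers $t$ satisfy $t\le v<t+a$. Of these, $(a-1-v)_+=a\psi_1(v)$ are negative, and $(v-L+a)_+=a\psi_3(v-t_3)$ exceed $L-a$. The rest lie in $[0,L-a]$, and their number is $a\lambda_2\,\mathbb E\,\psi_2(v-t_2)$. $\square$

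We use primed symbols for the same quantities in the second dimension. One *copy* of the sketch uses the following independent random objects.

- For each dyadic size $a\times a'$ and each $i,j,h\in\{1,2,3\}$, there is a matrix $H_{ijh}$ with entries $(\psi_i(v)\psi'_j(v'))^{1/p}X_{v,v'}$, made from fresh stable variables.
- Two uniform numbers $\xi,\xi'\in[0,1)$ fix $t_2=\lfloor\xi(L-a+1)\rfloor$, and likewise $t_2'$, for every length.

**Definition 2** *The* tapered sketch *of an $L\times L'$ subtable records, for each of $k$ copies and each $i,j,h$, the dot product of $H_{ijh}$ with the $a\times a'$ tile at offset $(t_i,t_j')$ in the subtable.*

### 3.3. Computing Sketches

**Theorem 3** *Fix $0<p\le2$, and let $0<\delta\le1/2$. For a suitable $k=O(\epsilon^{-2}\log(1/\delta))$, a real table can be preprocessed in time $O(kN\log^3N)$ so that the tapered sketch of any subtable is obtained in time $O(k)$. The sketches of two subtables of equal shape give, in time $O(k)$, an estimate that lies in $(1\pm\epsilon)F_p$ with probability at least $1-\delta$.*

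**Proof:** There are $O(k\log^2N)$ matrices. As in [9], the Fast Fourier Transform gives the dot products of one matrix with all tiles of its size in time $O(N\log N)$. A sketch then consists of $27k$ lookups.

Consider one copy, and let $d_{ijh}$ be the differences between the two sketches. Given the offsets, these are independent, and $d_{ijh}$ is distributed as $F_{ij}^{1/p}X$. Here, in coordinates relative to the corner of $R$,
$$F_{ij}=\sum_{v,v'}\psi_i(v-t_i)\,\psi_j'(v'-t_j')\,|z(v,v')|^p\le F .$$
Put
$$Y=\sum_{i,j}\lambda_i\lambda_j'\prod_{h=1}^3\frac{|d_{ijh}|^{p/3}}{\mathbb E|X|^{p/3}} .$$
Given the offsets, each product has mean $F_{ij}$. It has second moment $O(F_{ij}^2)$, because $2p/3<p$. Hence $\mathbb EY^2=O(F^2)$, and Lemma 1 applied in both dimensions gives $\mathbb EY=F$.

By Chebyshev's inequality, the mean of $O(\epsilon^{-2})$ copies lies in $(1\pm\epsilon)F$ with probability at least $3/4$. Take the median of $O(\log(1/\delta))$ such means. $\square$

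## 4. Dynamic Sketches: Definition and Computation

We first reduce distance estimation to locating isolated differences. We then locate them by a linear sketch when $p\le2$, and by a nonlinear one for general $p$.

### 4.1. Preliminaries

From now on the entries are integers of absolute value at most $U=N^{O(1)}$. An *update* overwrites one entry. The sequence of operations is fixed independently of our random choices.

"With high probability" allows a failure probability equal to any prescribed negative power of $N$. We put $\ell=\lceil C\log_2N\rceil$ for a sufficiently large constant $C$, and assume that $N$ is large. Hidden constants depend only on the exponents in $U$ and in the failure probability. Sparse vectors and dictionaries are kept in balanced search trees.

**Residue classes.** Let $\iota(u)=n_2u_1+u_2$. This map is additive on $\mathbb Z^2$, and it numbers the cells from $0$ to $N-1$. Let $i^*=\lceil\log_2N\rceil$.

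For $0\le i<i^*$ and $1\le t\le\ell$, draw $q_{i,t}$ independently and uniformly from the first $2^i$ primes. Let every $q_{i^*,t}$ be the $2^{i^*}$-th prime. Then $q_{i,t}=O(\ell2^i)$. A positive integer below $N$ has at most $\ell$ prime factors, so distinct cells $u,v$ satisfy
$$\Pr[\iota(u)\equiv\iota(v)\bmod q_{i,t}]\le\ell/2^i. \tag{1}$$
For $i=i^*$ this probability is zero. The *class* $\kappa$ modulo $q$ consists of the cells with $\iota(u)\equiv\kappa$. A shift by $s$ carries class $\kappa$ to class $\kappa+\iota(s)$.

A *scale* is a power of two $\theta\in[1,2U]$. For a given query, let
$$R_\theta=\{u\in R:\theta\le|z(u)|<2\theta\}.$$

**Definition 4** *A* locator *for $p$ with parameter $A\ge1$ takes a query, a scale $\theta$, indices $i,t$ and a class $\kappa$ modulo $q_{i,t}$. In time at most $A$, and with no new randomness, it returns a set $\Lambda(\theta,i,t,\kappa)$ of at most $A$ cells of $R_\theta$ in that class.*

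*For each query, the following must hold with high probability. Whenever $2^i\ge AF/\theta^p$ or $i=i^*$, every cell of $R_\theta$ belongs to $\Lambda(\theta,i,t,\kappa)$ for some $t$ and $\kappa$.*

We keep $Z$ itself, so candidates outside $R_\theta$ or outside the class can always be discarded.

**Theorem 5** *Given a locator for $p\ge0$ with parameter $A$, we can compute in time $\epsilon^{-2}(2^pA\ell)^{O(1)}$ an estimate that lies in $(1\pm\epsilon)F_p$ with high probability.*

**Proof:** Condition on the locator's guarantee, and suppose that we know a bound $G\ge\max(F,1)$. The set $R_\theta$ is empty if $\theta^p>G$. For every other scale, let $i$ be the least integer with $2^i\ge AG/\theta^p$, or $i^*$ if that is smaller. Then $q_{i,t}=O(\ell AG/\theta^p)$.

For $u\in R_\theta$, let $\mu(u)\ge1$ be the number of $t$ such that $u\in\Lambda(\theta,i,t,\iota(u)\bmod q_{i,t})$. It can be computed with $\ell$ calls to the locator. Draw $t$ uniformly, then draw $\kappa$ uniformly modulo $q_{i,t}$, and set
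$$Y_\theta=\ell\,q_{i,t}\sum_{u\in\Lambda(\theta,i,t,\kappa)}\frac{|z(u)|^p}{\mu(u)} .$$
Then $\mathbb EY_\theta=\sum_{u\in R_\theta}|z(u)|^p$ and $Y_\theta=O(2^pA^2\ell^2G)$.

The sum $Y=\sum_\theta Y_\theta$ therefore has mean $F$ and lies in $[0,VG]$, where $V=O(2^pA^2\ell^3)$. By Hoeffding's inequality, the mean $\tilde F$ of $O(V^2\ell/\epsilon^2)$ independent draws of $Y$ satisfies $|\tilde F-F|\le\epsilon G/16$ with high probability.

Start with $G=N(2U)^p$. If $\tilde F\ge G/4$, output $\tilde F$. In this case $F\ge3G/16$, so the error is at most $\epsilon F/3$. Otherwise $F<G/2$, and we halve $G$ and repeat. If $G$ falls below 1, then $F=0$ because the entries are integers. There are $O((1+p)\ell)$ rounds. $\square$

### 4.2. Sketch for $p\le2$

For each $(i,t)$, draw an independent uniform $\omega\in[0,1)$ and put $\chi(u)=\exp(2\pi\sqrt{-1}\,\omega\,\iota(u))$. For a class $\kappa$ modulo $q_{i,t}$ and a rectangle $R'$, let
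$$\sigma(\kappa,R')=\sum_{u\in R'\text{ in class }\kappa}Z(u)\chi(u).$$
We store these sums for all dyadic rectangles and the classes that meet them. Each cell lies in $O(\ell^2)$ dyadic rectangles, and each rectangle is a disjoint union of $O(\ell^2)$ dyadic ones. So an update, or an evaluation of $\sigma$, takes polylogarithmic time.

**Theorem 6** *Under the assumptions of Section 4.1, there is a structure with $N\operatorname{polylog}N$ preprocessing time and space, and $\operatorname{polylog}N$ worst-case update time. Given a query, any $p\in[0,2]$ and any $\epsilon$, it returns in time $\epsilon^{-2}\operatorname{polylog}N$ an estimate that lies in $(1\pm\epsilon)F_p$ with high probability.*

**Proof:** We construct a locator. For a rectangle $R'\subseteq R$ we can evaluate
$$\sigma(\kappa,R')-\chi(-s)\,\sigma(\kappa+\iota(s),R'+s)=\sum_{v\in R'\text{ in class }\kappa}z(v)\chi(v). \tag{2}$$
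Starting from $R$, halve the longer side of the current rectangle and keep the half for which (2) has the larger modulus. After at most $\ell$ steps one cell remains, and it is the only candidate.

Fix $u\in R_\theta$, and let $\kappa$ be its class. Call another cell $v\in R$ *large* if $|z(v)|\ge\theta$, and *small* otherwise. There are at most $F/\theta^p$ large cells. Since $p\le2$, the small cells satisfy $\sum z(v)^2\le\theta^{2-p}F$.

Put $\beta=\ell F/(2^i\theta^p)$. By (1), the class of $u$ contains a large cell with probability at most $\beta$. The variables $\chi(v)$ are orthonormal. So for a fixed $R'$, the contribution of the small cells to (2) has expected squared modulus at most $\beta\theta^2$. Its modulus reaches $\theta/2$ with probability at most $4\beta$.

The sequence of halvings that leads to $u$ involves at most $2\ell$ fixed rectangles. If none of the bad events occurs, then at each step the half containing $u$ has modulus above $\theta/2$ and the other half has modulus below $\theta/2$. Thus $u$ is missed with probability at most $(1+8\ell)\beta$. This is at most $1/2$ when $2^i\ge18\ell^2F/\theta^p$, and then all $\ell$ values of $t$ miss $u$ with probability at most $2^{-\ell}$. When $i=i^*$, the cell is alone in its class and is always found.

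A union bound over $u$ and $i$ gives a locator with $A=\ell^{O(1)}$. Now apply Theorem 5. $\square$

### 4.3. Centers for Sparse Vectors

For $p>2$ the small cells can overwhelm the sums in (2). We will remove them using a dictionary of patterns already seen, which we now describe.

Let $\operatorname{sh}_\gamma(t)=\operatorname{sign}(t)(|t|-\gamma)_+$, applied to vectors coordinatewise. This map is 1-Lipschitz and moves each number by at most $\gamma$. Call two vectors *$\eta$-close* if they differ by at most $\eta$ in every coordinate, with at most one exception.

**Lemma 7** *Let $0<\tau\le1$, let $\rho\le N$ be a positive integer, and let $D\le|\Omega|\le N^2$. Consider a fixed sequence of at most $N^3$ vectors $y\in[-1,1]^\Omega$, each with at most $D$ nonzero entries. There is an online algorithm that assigns to each a center $c(y)\in[-1,1]^\Omega$, with equal vectors receiving equal centers. With high probability, each center is output in sparse form in time $(D\rho\ell)^{O(1)}$, and all $y,y'$ in the sequence satisfy:*

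*(a)* $\sum_{v\in\Omega}\big(|y(v)-c(y)(v)|-\tau\big)_+\le2\rho$.

*(b) If $y$ and $y'$ are $\eta$-close and $\eta\ge1/\rho$, then $\|c(y)-c(y')\|_\infty\le14\ell^3\eta/\tau$.*

**Proof:** The center is the average of the outputs of $\rho^2\ell$ independent trials. We describe one trial.

Put $\gamma=\tau/\ell$ and $D_i=\max(\rho,D/2^i)$, so that $D_\ell=\rho$. Each step $i=0,\dots,\ell-1$ has its own dictionary, a uniform number $\xi_i\in[0,1)$, and a random set $S_i\subseteq\Omega$. This set contains each index independently with probability $\min(1,\ell/D_{i+1})$. Membership is drawn when first needed and is then remembered.

Given $y$, set $y_0=y$ and carry out the following for each $i$.

1. Round coordinatewise: $\bar y_i=\gamma\lfloor y_i/\gamma+\xi_i\rfloor$. This keeps zeros and moves each entry by less than $\gamma$.
2. Use the restriction of $\bar y_i$ to $S_i$ as a key. If the key is new, store $\bar y_i$ under it. Let $\hat y_i$ be the vector stored under the key.
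3. Set $y_{i+1}=\operatorname{sh}_\gamma(y_i-\hat y_i)$.

The output is $\sum_i\hat y_i$, with each entry clipped to $[-1,1]$. Stored vectors never change, so equal inputs give equal outputs.

*Sparsity.* The vectors $\bar y_i$ arising from the whole sequence do not depend on $S_i$. Two of them that differ in more than $D_{i+1}$ places share a key with probability at most $\exp(-\ell)$. Also, $y_{i+1}$ vanishes wherever $\bar y_i$ and $\hat y_i$ agree. So except with probability $\ell N^6\exp(-\ell)$, every $y_i$ in the trial has at most $D_i$ nonzero entries. This holds in all trials with high probability, and the time bound follows.

*Proof of (a).* Summing the inequalities $\|y_i-\hat y_i-y_{i+1}\|_\infty\le\gamma$ gives
$$\Big\|y-\sum_i\hat y_i-y_\ell\Big\|_\infty\le\tau .$$
Thus the output is within $\tau$ of $y$ outside the support of $y_\ell$. That support has at most $\rho$ indices, and on it the error is at most 2. This proves (a) for each trial, and convexity gives it for the average.

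*Proof of (b).* Fix $y,y'$ and the least $\eta\ge1/\rho$ for which they are $\eta$-close. If their keys agree before step $i$, then $y_i$ and $y_i'$ are still $\eta$-close. Suppose also that both have at most $D_i$ nonzero entries.

Two numbers at distance at most $\eta$ are rounded differently with probability at most $\eta/\gamma$. So $\bar y_i$ and $\bar y_i'$ differ in at most $1+2D_i\eta/\gamma$ places in expectation. Their keys at step $i$ differ with probability at most
$$\frac{\ell}{D_{i+1}}\Big(1+\frac{2D_i\eta}{\gamma}\Big)\le\frac\ell\rho+\frac{4\ell^2\eta}{\tau}\le\frac{5\ell^2\eta}\tau .$$
Sum this over the steps, and add the probability that sparsity fails, which is at most $1/N\le\eta$. One trial then gives different outputs with probability at most $6\ell^3\eta/\tau$.

By Hoeffding's inequality, the fraction of such trials exceeds this bound by more than $1/\rho$ with probability at most $\exp(-2\ell)$. Otherwise the fraction is at most $7\ell^3\eta/\tau$. Outputs differ by at most 2 in each entry, so a union bound over pairs proves (b). $\square$

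The factor in (b) does not depend on $D$. This allows each of the levels below to increase sparsity greatly while amplifying noise by only a polylogarithm.

### 4.4. Sketch for Any $p$

**Parameters.** Fix an integer $1\le J\le\lceil\sqrt{\log N/\log\log N}\rceil$, and set
$$b=\lceil N^{1/J}\rceil,\qquad\tau=\frac1{32J},\qquad K=\frac{53\ell^3}\tau,\qquad\rho=\lceil8K^J\rceil,\qquad W=\frac{12\rho}\tau .$$
Both $\rho$ and $W$ are $\ell^{O(J)}$, and $\rho\le N$.

A *shape* is a box $Q=[-m_1,m_1]\times[-m_2,m_2]$ in $\mathbb Z^2$, where each $m_i\le n_i$ is zero or a power of two. There are $O(\ell^2)$ shapes. Let $Q_j$ be the box with half-widths $\min(m_i,b^j)$, so that $Q_J=Q$. For any such box $P$, we write $hP$ for the box with $h$ times its half-widths.

Fix a shape. We sketch a family of *arrays* $x:\mathbb Z^2\to[0,1]$, each of which vanishes outside the table. Each level $j<J$ has one instance of Lemma 7, with $\Omega=\ell Q_{j+1}$. This instance is shared by all positions in all arrays of the family.

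**Definition 8** *The* residuals *$r_0,\dots,r_J:\mathbb Z^2\to[-1,1]$ of $x$ start with $r_0=x$. Given $r=r_j$, let $P=Q_{j+1}$ and define the following.*

- *The weight of a position $a$ is $w(a)=\min(1,|r(a)|/\tau)^\ell$.*
- *For $v\in\ell P$, let $g(v)=2^{-h}$, where $h\ge0$ is the least integer with $v\in hP$. Elsewhere $g(v)=0$.*
- *If $r(a)\ne0$, the* patch *at $a$ is $y_a=(r(a+v))_{v\in\ell P}$, and $c_a=c(y_a)$ is its center.*

*Omitting terms of weight zero, put*
$$M(v)=\rho+\sum_aw(a)g(v-a),\qquad f(v)=\frac1{M(v)}\sum_aw(a)g(v-a)\,c_a(v-a).$$
*Let $T(v)$ be $x(v)-r(v)+f(v)$ clipped to $[0,1]$, and set*
$$r_{j+1}(v)=\operatorname{sh}_{2\tau}\big(x(v)-T(v)\big).$$
*The* residual sketch *of $x$ for the shape $Q$ is $r_J$.*

In the next two lemmas we assume that the centers involved satisfy (a) and (b). Lemma 11 will justify this. We also use the fact that $(\ell+1)P$ has at most $N^2\le2^\ell$ points.

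**Lemma 9** *Every translate of $Q_j$ contains at most $W$ nonzero entries of $r_j$.*

**Proof:** The box $Q_0$ has at most 9 points, which settles $j=0$. For level $j+1$, use the notation of Definition 8 and fix a translate $v_0+P$.

For $v\in v_0+P$, the definition of $g$ gives
$$g(v-a)\le2g(v_0-a)+2^{-\ell},$$
and the same holds with $v$ and $v_0$ exchanged. Only positions $a\in v_0+(\ell+1)P$ contribute below, and over these the terms $2^{-\ell}$ sum to at most 1. Hence
$$M(v_0)\le2M(v),\qquad\sum_aw(a)\max_{v\in v_0+P}g(v-a)\le2M(v_0). \tag{3}$$

Let $E(v)=(|r(v)-f(v)|-\tau)_+$ and $E_a=(|y_a-c_a|-\tau)_+$. Since $r(v)=y_a(v-a)$ whenever $w(a)g(v-a)>0$,
$$r(v)-f(v)=\frac1{M(v)}\Big(\rho\,r(v)+\sum_aw(a)g(v-a)\,(y_a-c_a)(v-a)\Big).$$
This is a convex combination. By convexity and (3),
$$E(v)\le\frac2{M(v_0)}\Big(\rho\,(|r(v)|-\tau)_++\sum_aw(a)g(v-a)E_a(v-a)\Big).$$

Now sum over $v\in v_0+P$. We have $(|r(v)|-\tau)_+\le w(v)\le2w(v)g(v_0-v)$, so the first terms contribute at most $4\rho$. By (a) and (3), the second terms contribute at most $8\rho$. Thus $\sum_vE(v)\le12\rho$.

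Since $x(v)\in[0,1]$, clipping gives $|x(v)-T(v)|\le|r(v)-f(v)|$. So $r_{j+1}(v)\ne0$ implies $E(v)>\tau$, and this happens at most $12\rho/\tau=W$ times. $\square$

Although the sketch is sparse, it cannot lose an isolated difference.

**Lemma 10** *Let $x,x'$ be arrays of the family, with residuals $r_j,r_j'$, and let $u,s\in\mathbb Z^2$. Suppose that $|x(u)-x'(u+s)|\ge1/3$, and that $|x(v)-x'(v+s)|\le1/\rho$ for all other $v\in u+2\ell JQ$. Then $r_J(u)\ne0$ or $r_J'(u+s)\ne0$.*

**Proof:** Equal patches have equal centers, so Definition 8 commutes with translation. We may therefore take $s=0$.

Let $\pi_j=x-r_j$ be the prediction at level $j$, and define $\pi_j'$ likewise. Put $\eta_j=K^j/\rho$ and $V_j=u+2\ell(J-j)Q$. We prove by induction that
$$|\pi_j(v)-\pi_j'(v)|\le\begin{cases}\eta_j&\text{for }v\in V_j\setminus\{u\},\\ \eta_j+4\tau j&\text{for }v=u.\end{cases} \tag{4}$$
For $j=0$ both predictions are zero.

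Assume (4) for $j$, and put $\eta=2\eta_j$. Then $|r_j-r_j'|\le\eta$ on $V_j\setminus\{u\}$. Fix $v\in V_{j+1}$. For every $a\in v+\ell P$, the box $a+\ell P$ lies in $V_j$. So if both patches at $a$ exist, they are $\eta$-close, and (b) gives
$$\|c_a-c_a'\|_\infty\le14\ell^3\eta/\tau. \tag{5}$$

*Comparing weights.* Suppose that $0\le\alpha'\le\alpha\le1$ and $\alpha-\alpha'\le\eta/\tau$. If $\alpha\le1/2$, then $\alpha^\ell-\alpha'^\ell\le2^{-\ell}$. Otherwise $\alpha^\ell-\alpha'^\ell\le\ell\alpha^{\ell-1}\eta/\tau\le(2\ell\eta/\tau)\alpha^\ell$. So every $a\in v+\ell P$ other than $u$ satisfies
$$|w(a)-w'(a)|\le(2\ell\eta/\tau)\max(w(a),w'(a))+2^{-\ell}.$$
At $a=u$ the difference is at most 1.

Write $M=M(v)$ and $M'=M'(v)$, and assume by symmetry that $M\ge M'$. Since $M\ge\rho\ge1/\eta$,
$$\beta:=\sum_ag(v-a)\,|w(a)-w'(a)|\le\frac{4\ell\eta}\tau M+2\le\frac{6\ell\eta}\tau M .$$

*Comparing averages.* Write $f(v)=S/M$ and $f'(v)=S'/M'$. In each term of $S$ and $S'$, separate the common weight $\min(w(a),w'(a))$ from the excess. The common weight is positive only if both patches exist. By (5),
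$$|S-S'|\le\beta+14\ell^3\eta M/\tau .$$
Also $|M-M'|\le\beta$ and $|S'|\le M'$. Therefore
$$|f(v)-f'(v)|\le\frac{|S-S'|+|M-M'|}M\le\frac{26\ell^3\eta}\tau=\frac{52\ell^3\eta_j}\tau .$$

*Completing the induction.* The value $T(v)$ is $\pi_j(v)+f(v)$ clipped to $[0,1]$. Hence $|T(v)-T'(v)|$ is at most $\eta_{j+1}$ for $v\ne u$, and at most $\eta_{j+1}+4\tau j$ for $v=u$. Moreover,
$$\pi_{j+1}(v)=\operatorname{median}\big(x(v),\,T(v)-2\tau,\,T(v)+2\tau\big).$$
For $v\ne u$, each argument of this median differs from its primed counterpart by at most $\eta_{j+1}$, and so does the median. At $u$, each prediction is within $2\tau$ of the corresponding value of $T$, which adds at most $4\tau$. This proves (4) for $j+1$.

Finally, if $r_J(u)=r_J'(u)=0$, then (4) gives $|x(u)-x'(u)|\le\eta_J+4\tau J\le1/4$. This contradicts the hypothesis. $\square$

### 4.5. Computing Sketches

**Updating the residuals.** We store the nonzero entries of $r_j$ in buckets, according to a tiling of the plane by translates of $Q_j$. Empty buckets and zero arrays take no space.

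**Lemma 11** *Start from zero arrays, and consider a fixed sequence of $N\ell^{O(1)}$ changes to single entries. With high probability, all centers satisfy (a) and (b), and each change is processed in time $(b\rho\ell)^{O(1)}$.*

**Proof:** The value $r_{j+1}(v)$ depends only on $x(v)$ and on the entries of $r_j$ in $v+2\ell Q_{j+1}$. New dictionary entries do not alter old centers. By induction, a change at $u$ therefore alters $r_j$ only inside $u+2\ell jQ_j$.

We process the levels in increasing order. To recompute $r_{j+1}$ on $u+2\ell(j+1)Q_{j+1}$, read the nonzero entries of $r_j$ in $u+2\ell(j+2)Q_{j+1}$. By Lemma 9 there are $O(\ell^2J^2b^2W)$ of them.

Submit to Lemma 7 the patch at every nonzero position of $u+\ell(2j+3)Q_{j+1}$. This covers all patches needed for the recomputation, including every patch that has changed. Each has at most $D=O(\ell^2b^2W)$ nonzero entries.

The new value $r_{j+1}(v)$ vanishes unless $r_j(v)\ne0$, or $v-a$ lies in the support of one of these centers $c_a$. There are $(b\rho\ell)^{O(1)}$ such positions. Delete the old entries of the region, and evaluate Definition 8 directly at these positions. The total time is $(b\rho\ell)^{O(1)}$.

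For the probability bound, fix the randomness of the levels below $j$, and suppose that they succeed. This determines $r_j$ at all times, and Lemma 9 holds for it. The patches submitted at level $j$ therefore form a fixed sequence of at most $N^3$ vectors with the required sparsity, and Lemma 7 applies. A union bound over the levels finishes the proof. $\square$

**Canonical shapes and combining sketches.** It remains to encode the table by bounded arrays and to cover a query by canonical shapes.

**Theorem 12** *Let the table have $N$ cells with integer entries of magnitude $N^{O(1)}$, and let the operations be fixed independently of the random choices. For every integer $1\le J\le\lceil\sqrt{\log N/\log\log N}\rceil$, there is a structure with worst-case update time*
$$B=N^{O(1/J)}(\log N)^{O(J)}$$
*and with preprocessing time and space $O(NB)$. Given two subtables of equal shape, any finite $p\ge0$ and any $\epsilon$, it returns in time*
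$$\epsilon^{-2}(\log N)^{O((1+p)J)}$$
*an estimate that lies in $(1\pm\epsilon)F_p$ with high probability.*

**Proof:** Let $\phi_1(\alpha)=(1+\cos\alpha)/2$ and $\phi_2(\alpha)=(1+\sin\alpha)/2$. Both are 1-Lipschitz maps into $[0,1]$. If $1\le|\alpha-\alpha'|\le2$, then one of them separates $\alpha$ from $\alpha'$ by at least $\sin(1/2)/\sqrt2>1/3$.

*The structure.* There is an array for every scale $\theta$, function $\phi\in\{\phi_1,\phi_2\}$, pair $(i,t)$ and class $\kappa$ modulo $q_{i,t}$. It equals $\phi(Z(v)/\theta)$ on the cells $v$ of that class, and is zero elsewhere. We maintain the residual sketches of this family for all shapes.

An update to $Z$ changes one entry in each of $O(\ell^3)$ arrays. By Lemma 11 it costs $(b\rho\ell)^{O(1)}$, which is the stated bound $B$. The initial table is loaded by $N$ such operations.

*The locator.* Given $(R,s)$ and $\theta,i,t,\kappa$, do the following for both choices of $\phi$. Let $x$ and $x'$ be the arrays for the classes $\kappa$ and $\kappa+\iota(s)$. For each shape $Q$, consider the four corner boxes of $R$ with side lengths $4\ell J(m_1+1)$ and $4\ell J(m_2+1)$, truncated to $R$. The candidates are the cells $u$ in these boxes for which $r_J(u)\ne0$ or $r_J'(u+s)\ne0$.

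For each shape, these boxes and their shifts meet $O(\ell^2J^2)$ buckets. By Lemma 9, both the number of candidates and the time to list them are $W\ell^{O(1)}$.

*Correctness.* Fix $u\in R_\theta$, and let $\kappa$ be its class. At most $\rho^pF/\theta^p$ cells $v\in R$ have $|z(v)|>\theta/\rho$. Suppose that $2^i\ge2\ell\rho^pF/\theta^p$ or $i=i^*$. By (1), with probability at least $1/2$ none of these cells, other than $u$, lies in the class of $u$. With high probability this holds for some $t$, simultaneously for all such $u$ and $i$.

Take such a $t$, and take the function $\phi$ for which $|x(u)-x'(u+s)|\ge1/3$. Consider any other $v\in R$. If $v$ is outside the class, then $x(v)=x'(v+s)=0$. If it is inside, then
$$|x(v)-x'(v+s)|\le|z(v)|/\theta\le1/\rho .$$

Choose the shape with $m_1$ and $m_2$ as large as possible subject to $u+2\ell JQ\subseteq R$. Lemma 10 applies, so $r_J(u)\ne0$ or $r_J'(u+s)\ne0$. By maximality, in each dimension $d$ the cell $u$ is at distance less than $2\ell J\max(1,2m_d)$ from an end of $R$. So it lies in one of the corner boxes for this shape, and it is listed.

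We thus have a locator with $A=\rho^pW\ell^{O(1)}=\ell^{O((1+p)J)}$. Nothing stored depends on $p$ or $\epsilon$. Theorem 5 gives the query bound.

*Long sequences.* The dictionaries grow with the number of updates, so we use standard background rebuilding. During each period of $N$ updates, prepare a fresh copy with new randomness. At each update, load the current value of one more cell into it and forward the update to it. Switch to this copy at the end of the period.

Each copy receives at most $3N$ operations, so Lemma 11 applies and the space stays $O(NB)$. In the unlikely event that a copy exceeds its time bound, stop it and answer arbitrarily until it is replaced. The time bounds then hold in the worst case. $\square$

With the largest permitted $J$, the update time is $2^{O(\sqrt{\log N\log\log N})}$. For fixed $p$, the query time is $\epsilon^{-2}$ times a factor of the same form. With $J$ a sufficiently large constant, the update time is $O(N^\gamma)$ for any prescribed $\gamma>0$, and the query time for fixed $p$ is $\epsilon^{-2}\operatorname{polylog}N$.

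## 5. Conclusion

For a fixed table and $p\le2$, tapered tiles remove the factor 4 of [9] at no asymptotic cost. For a changing table with polynomially bounded integer entries, residue classes and random phases give polylogarithmic updates when $p\le2$. Residual sketches give subpolynomial update and query times for every fixed $p$ and $\epsilon$.

For $p>2$ we have not obtained polylogarithmic update and query times together. The obstacle is the factor $K$ by which noise can grow at each level in Lemma 10. Our analysis also does not cover updates chosen in response to earlier answers. Finally, the bounds are asymptotic and we have run no experiments. Of the three constructions, the one in Section 3 is the closest to an existing implementation.
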